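\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title{On efficient drift estimation for reflected fractional Ornstein--Uhlenbeck processes from idle times alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study a stationary reflected Ornstein--Uhlenbeck process driven by a fractional Brownian motion with known Hurst parameter $H\in(0,\frac12)\cup(\frac12,1)$, when nothing is observed except its zero set in $[0,T]$. In queueing terms, one sees when the server is idle and wants to estimate the reneging rate $\alpha>0$. When the normalized load is known, as in the balanced model, we prove that this experiment is locally asymptotically normal at every $\alpha$, with rate $\sqrt T$ and finite positive information, and we construct an asymptotically efficient estimator. The noise level need not be known. For $H>\frac12$ the load may be unknown too, at no cost for the estimation of $\alpha$. The load is then estimated at rate $T^{1-H}$, with the same asymptotic accuracy as from the whole path.
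\end{abstract}

\noindent{\it Keywords: Reflected fractional Ornstein--Uhlenbeck process, zero set, long range dependence, local asymptotic normality, efficient estimation, queues with reneging.}

\noindent{\it AMS Subject Classifications:} Primary 62M09; secondary 60G22, 62F12, 90B22

\section{Introduction}

We consider the estimation of the drift of a reflected fractional Ornstein--Uhlenbeck (RFOU) process whose state is hidden. The process models a heavily loaded queue with impatient customers and correlated input. Our question is how accurately the reneging rate can be learned by an observer who sees only the times at which the queue is empty.

Let $W$ be a two-sided standard fractional Brownian motion with known Hurst parameter $H\in(0,\frac12)\cup(\frac12,1)$. Let $X$ be the stationary solution of
\begin{equation}\label{model}
dX_t=(\sigma\mu-\alpha X_t)\,dt+\sigma\,dW_t+dL_t,\qquad X_t\ge0,
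\end{equation}
where $\alpha,\sigma>0$, $\mu\in\R$, and $L$ is continuous, nondecreasing, and grows only on the \emph{idle set}
\[\cZ=\{t:X_t=0\}.\]
The data are $\cZ\cap[0,T]$. Since $X$ is proportional to $\sigma$, the idle set does not depend on $\sigma$, and we take $\sigma=1$. We call $\rho=\mu\alpha^{H-1}$ the (normalized) load, put $\theta=(\alpha,\rho)$, and write $P_\theta^T$ for the law of the data. By self-similarity of $W$,
\begin{equation}\label{scale}
\cZ\text{ under }(\alpha,\rho)\text{ has the law of }\alpha^{-1}\cZ\text{ under }(1,\rho).
\end{equation}

Lee and Song \cite{LS} studied the balanced model $\rho=0$ with a fixed initial state. They derived maximum likelihood and sequential estimators of $\alpha$, both computed from the full paths of $X$ and $L$. Without reflection, the maximum likelihood estimator was analysed in \cite{KLB}, and local asymptotic normality (LAN) for completely observed nonlinear equations was proved in \cite{LNT} for $H>\frac12$ and in \cite{Chiba} for $\frac14<H<\frac12$. For nonlinear equations sampled at a fixed step, estimators based on the invariant law were studied in \cite{PTV,HR}. When $H>\frac12$, their error bounds are at best of order $T^{H-1}$. LAN for a partially observed fractional volatility model appears in \cite{SV}. In all these works, values of the state are observed, possibly with noise.

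For $H=\frac12$ the idle set is regenerative, and its likelihood is a product over busy periods. For $H\ne\frac12$ the noise keeps its memory when the queue empties, and no formula is available even for one busy period. Nor can LAN simply be inherited from the complete model, since it need not survive a loss of information; see \cite{LY88} for conditions under which it does. Moreover, for $H>\frac12$ the fraction of unit intervals free of idle times fluctuates on the scale $T^{H-1}$ (Lemma \ref{macro}), so even the attainable rate is unclear. To our knowledge, inference from the idle set of \eqref{model} has not been treated before.

Our main results, Theorems \ref{LAN} and \ref{main}, determine the optimal rate and attain the optimal asymptotic variance. For known $\rho$, the family $(P^T_\theta)$ is LAN at every $\alpha$. There are a constant $I=I(H,\rho)\in(0,\infty)$ and an estimator with
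\[\sqrt T\,(\widehat\alpha_T-\alpha)\Rightarrow N(0,\alpha/I),\]
and no regular estimator based on the idle set does better. For $H>\frac12$ the same holds when $\rho$ is unknown. In that case $\rho$ is estimated at rate $T^{1-H}$, and the idle set carries asymptotically all the information on $\rho$ that the whole path does. For $H<\frac12$ we treat only known $\rho$. The constant $I$ is obtained as a limit, not in closed form, and the last step of the estimator uses likelihood ratios for which we have no explicit formula.

The proof has three parts. First we find Girsanov transforms that change the parameter and leave the idle set fixed; for $H<\frac12$ they deform the path inside the busy periods. Next we show that the score of the idle set is approximately a sum of scores of long blocks, and use \eqref{scale} to pass from the score to the likelihood. Finally we show that the information is positive, because a long busy period is much less likely than any fixed shift of the load over the same time. The blocking step draws on split-data likelihoods \cite{Ryden} and superadditivity of Fisher information \cite{Carlen}. We also use the ideas behind Taqqu's reduction principle \cite{Taqqu}, Hannan's martingale approximation \cite{Hannan}, higher order orthogonal estimating equations \cite{MSZ}, and Le Cam's one-step estimator \cite{LY}. Block averages are used to recover the information on a constant drift in \cite{SV} as well.

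Section \ref{moti} explains the observation scheme. Section \ref{prelim} contains the facts about fractional Brownian motion that we need. Section \ref{lansec} proves LAN, and Section \ref{estsec} constructs the estimator. Two auxiliary estimates are proved in the Appendix.

\section{Motivation of the observation scheme}\label{moti}

Reflected Ornstein--Uhlenbeck processes are heavy traffic limits of queues with reneging \cite{WG}; the fractional version is discussed in \cite[Section 2]{LS}. There $\alpha$ is the reneging rate and $\sigma\mu$ is the scaled excess of the arrival rate over the service rate. Customers who leave without service often leave no record. The queue length is then unavailable, although the server's own log shows when it was working. Inference from such incomplete records has a long history for queues with Poisson arrivals; see \cite{Larson,IRM}.

In \eqref{model} the counterpart of this log is $\cZ$. It is a very thin set. It has Lebesgue measure zero, and the zero set of reflected fractional Brownian motion has Hausdorff dimension $H$ \cite{BCSW}. A higher reneging rate and a lower arrival rate both make the server idle more often, and the statistical task is to tell these effects apart. We work throughout with the limit model, and make no claim about the queues that approximate it.

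\section{Preliminaries on fractional calculus and fractional Brownian motion}\label{prelim}

\subsection{Fractional calculus}

Put $\kappa=H-\frac12$. We use the representation
\[W_t=\frac{c_H}{\Gamma(1+\kappa)}\int_\R\big[(t-s)_+^\kappa-(-s)_+^\kappa\big]\,dB_s,\]
where $B$ is a two-sided Brownian motion and $c_H$ is a normalizing constant. Let $\cF_t$ be generated by the increments of $B$ before time $t$, and write $\cE(w)=\exp(\int w\,dB-\frac12\int w^2ds)$. For a functional $F$ of $B$, let $F^{(T)}$ be the same functional of the Brownian motion $T^{-1/2}B_{T\cdot}$. Thus $W_s^{(T)}=T^{-H}W_{Ts}$. Define
\[
\cD b(t)=\begin{cases}\dfrac{\kappa}{c_H\Gamma(1-\kappa)}\displaystyle\int_0^\infty\frac{b_t-b_{t-r}}{r^{1+\kappa}}\,dr,&H>\frac12,\\[3mm]
\dfrac1{c_H\Gamma(-\kappa)}\displaystyle\int_0^\infty\frac{b_{t-r}}{r^{1+\kappa}}\,dr,&H<\frac12.\end{cases}
\]
Suppose that $b$ vanishes before some time, and afterwards is locally bounded if $H<\frac12$ and locally H\"older of order greater than $\kappa$ if $H>\frac12$. By the inversion formulas of fractional calculus \cite{SKM}, \emph{adding $\cD b\,dt$ to $dB$ adds $b\,dt$ to $dW$}.

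On compactly supported functions $h$ with $h'\in L^2$, the operator $\cD$ is the Fourier multiplier $c_H^{-1}(i\lambda)^\kappa$. Since $|\kappa|<\frac12$, we have $\cD h\in L^2(\R)$, and $\cD(C_c^\infty)$ is dense in $L^2(\R)$. Moreover,
\begin{equation}\label{dual}
\E\Big[(W_t-W_s)\int\cD h\,dB\Big]=\int_s^th,\qquad \cD[h(\cdot/T)]=T^{-\kappa}(\cD h)(\cdot/T).
\end{equation}

\subsection{Functionals of fractional Brownian motion}

For $r\ge0$, let $\cH_r$ and $\cG_r$ be the Gaussian space and the $\sigma$-field generated by the increments of $W$ on $[-r,1]$. The fundamental martingale of \cite{NVV} gives a variable $N_r=\int e_r\,dB\in\cH_r$ such that $\E[N_r(W_t-W_s)]=t-s$ for $s,t\in[-r,1]$, and
\[\E N_r^2=\frac{(1+r)^{2-2H}}{\lambda_H},\qquad\lambda_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)}.\]
Adding $e_r\,dt$ to $dB$ adds a unit drift to $W$ on $[-r,1]$. The Wick powers satisfy $\E[\wick{N_{r'}^j}\,|\,\cG_r]=\wick{N_r^j}$ for $r'\ge r$. In particular $N_r\to N_0$ in $L^2$ as $r\downarrow0$.

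We also have $\bigcap_{r>0}\cG_r=\cG_0$ up to null sets. Indeed, the self-similar rescalings of $W$ about time $\frac12$ act continuously on $L^2$, and each strict contraction of time maps variables measurable for the intersection to $\cG_0$-measurable ones.

Call $F\in L^2$ \emph{quasi-local} if $\|F\|_2\le C_0$ and
\[\|F-\E[F|\cG_r]\|_2\le C_p\,r^{-p}\qquad\text{for all }r\ge1,\ p\ge1.\]
A family is \emph{uniformly} quasi-local if the same constants serve for all its members. Put
\[a_j(F)=\lim_{r\to\infty}\E[F\,\wick{N_r^j}],\qquad j\ge0.\]
The difference between the terms at $2r$ and $r$ is $\E[(F-\E[F|\cG_r])\wick{N_{2r}^j}]$. So the limit exists, and is approached faster than every power of $r$. It follows that $a_j$ is continuous under weak $L^2$ convergence on each uniformly quasi-local family. The next lemma says that long range dependence is carried by the first few $a_j$.

\begin{lem}\label{gauss}
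\begin{itemize}
\item[(a)] Let $F$ be quasi-local, with $a_j(F)=0$ for $0\le j<k$. For every $d<\min\{k(1-H),1\}$,
\[\|\E[F|\cF_{-T}]\|_2\le CT^{-d},\qquad T\ge1,\]
where $C$ depends on $F$ only through its quasi-locality constants.
\item[(b)] For $0<r<T$, the operator $\E[\,\cdot\,|\cF_{-T}]$ is compact on $L^2(\cG_r)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $r<T$ and let $A$ be the restriction of $\E[\,\cdot\,|\cF_{-T}]$ to $\cH_r$. On $L^2(\cG_r)$ the conditional expectation is the second quantization $\mathbf\Gamma(A)$, which acts as $A^{\otimes j}$ on the $j$th chaos \cite[Chapter 4]{Janson}. We have
\[A(W_t-W_s)=\int_s^t\eta_x\,dx,\qquad\eta_x=\frac{c_H}{\Gamma(\kappa)}\int_{-\infty}^{-T}(x-y)^{\kappa-1}dB_y,\]
with $\E\eta_x^2=C(T+x)^{2H-2}$ and $\E(\eta'_x)^2=C'(T+x)^{2H-4}$.

For a smooth function $h$, let $|h|_r$ be the norm of the functional $W_t-W_s\mapsto\int_s^th$ on $\cH_r$. Extending $h$ from $[-r,1]$ to a compactly supported function and using \eqref{dual}, we get
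\[|h|_r^2\le C(1+r)^{2-2H}\Big(h(0)^2+(1+r)\int_{-r}^1(h')^2\Big).\]
The squared Hilbert--Schmidt norm of $A$ is $\E|\eta|_r^2$, which is therefore finite.

(a) Take $r=T^\eps$ with $\eps$ small, and put $A_0N=\E[NN_r]\eta_0$. The preceding bounds give $\|A_0\|\le C(r/T)^{1-H}$ and $\|A-A_0\|\le C(r/T)^{2-H}$. For large $T$ both $A$ and $A_0$ have norm at most $\frac12$, so
\[\|\mathbf\Gamma(A)-\mathbf\Gamma(A_0)\|\le\sup_j j2^{1-j}\|A-A_0\|=\|A-A_0\|.\]
Also
\[\mathbf\Gamma(A_0)\E[F|\cG_r]=\sum_{j\ge0}\frac1{j!}\E[F\,\wick{N_r^j}]\,\wick{\eta_0^j}.\]
The terms with $j<k$ decay faster than every power of $r$, as does $F-\E[F|\cG_r]$. The remaining terms have total norm at most $\|A_0\|^k\|F\|_2$. This proves (a).

(b) Since $A$ is compact, it suffices to show $\|A\|<1$. Otherwise some nonzero $N\in\cH_r$ is $\cF_{-T}$-measurable. Then $N$ is orthogonal to $\int\cD h\,dB$ for $h\in C_c^\infty(-T,\infty)$, because $\cD h$ vanishes before $-T$. By \eqref{dual}, the same holds for $h\in C_c^\infty(-\infty,-r)$. These two classes span $C_c^\infty(\R)$, so $N=0$, a contradiction.
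\end{proof}

We combine this with a form of Hannan's approximation \cite{Hannan}, proved in the Appendix.

\begin{lem}\label{mart}
Let $\cA_i=\cF_{m+i\ell}$ with $\ell>0$, let $\zeta_0\in L^2(\cA_0)$, and let $\zeta_i$ be its shift by time $i\ell$. Suppose $\eps_j:=\|\E[\zeta_j|\cA_0]\|_2\le Cj^{-d}$ for $j\ge1$.
\begin{itemize}
\item[(a)] If $0<d<\frac12$, then $\|\sum_{i=1}^n\zeta_i\|_2\le C'n^{1-d}$.
\item[(b)] If $d>\frac12$, put $\Sigma=\sum_{k\ge0}2^{k/2}\eps_{2^k}$. Then $\|\sum c_i\zeta_i\|_2\le(\|\zeta_0\|_2+\Sigma)(\sum c_i^2)^{1/2}$ for real $c_i$. There are stationary $(\cA_i)$-martingale differences $D_i$ with $\|D_0-\zeta_0\|_2\le2\Sigma$ and $\|\sum_{i=1}^n(\zeta_i-D_i)\|_2=o(\sqrt n)$.
\end{itemize}
\end{lem}

From now on, $q$ is the least integer with $q(1-H)>\frac12$. Thus $q=1$ if $H<\frac12$, and $q\ge2$ if $H>\frac12$.

\section{Local asymptotic normality of the idle set}\label{lansec}

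In this section we collect estimates on $X$, construct the changes of measure, study the score of the idle set, and then prove LAN. Write $\cY_T=\sigma(\cZ\cap[0,T])$.

\subsection{Estimates on the RFOU process}

Constants in Lemmas \ref{coal} and \ref{smooth} are uniform for $\theta$ in compact sets. Let $U_t=\int_{-\infty}^te^{-\alpha(t-r)}(dW_r+\mu\,dr)$. Applying the Skorohod formula to $e^{\alpha t}X_t$ shows that the solution started from $x$ at time $a$ is
\[\max\Big\{U_t+e^{-\alpha(t-a)}(x-U_a),\ \sup_{a\le s\le t}\big(U_t-e^{-\alpha(t-s)}U_s\big)\Big\},\]
and the stationary solution is
\begin{equation}\label{stat}
X_t=\sup_{s\le t}\big(U_t-e^{-\alpha(t-s)}U_s\big)=\sup_{s\le t}\int_s^te^{-\alpha(t-r)}(dW_r+\mu\,dr)\ \ge\ U_t.
\end{equation}
Solutions increase with the initial value and when a nonnegative drift is added. Hence $X$ increases with $\mu$, and decreases with $\alpha$ at fixed $\mu$.

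Fix $\gamma\in(\kappa\vee0,H)$ and let $M_k=1+\|X\|_{C^\gamma[k,k+1]}$. Integration by parts bounds $X_t$ by a multiple of $1+\sup_{r\le t}|W_t-W_r|/(1+t-r)$, and reflection at most doubles oscillations. By Fernique's theorem, $M_k$ has Gaussian tails, uniformly in $k$. The same holds for solutions started from zero.

\begin{lem}\label{coal}
Let $\nu=\min\{1,2-2H\}$.
\begin{itemize}
\item[(a)] A solution started at time $-R$ from a random value $x$, which may depend on $W$, has no zero in $[-R,0]$ with probability at most $C(1+\E x)e^{-cR^\nu}$. If $H>\frac12$, then $c$ can be taken arbitrarily large.
\item[(b)] Two solutions started at time $-R$ from $x$ and $x'$ agree on $[0,\infty)$ outside an event of probability at most $C(1+\E x+\E x')e^{-cR^\nu}$.
\item[(c)] Every measurable function $F$ of $X|_{[0,T]}$ is within $L^2$ distance $C\|F\|_4e^{-cR^\nu}$ of a function of the increments of $W$ on $[-R,T]$.
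\end{itemize}
\end{lem}

\begin{proof}
If there is no zero, then either $|x-U_{-R}|>e^{\alpha R/2}$ or $U\ge-1$ on $[-R/2,0]$. So (a) follows from Markov's inequality and Lemma \ref{pers} in the Appendix. For (b), the two solutions meet when the larger one vanishes. For (c), evaluate $F$ on the solution started from zero at time $-R$, and truncate the result at $\pm K$. The $L^2$ error is at most $\|F\|_4^2/K+2Kp^{1/2}$, where $p$ is the bound in (b). Take $K=\|F\|_4p^{-1/4}$.
\end{proof}

A \emph{local statistic} is a bounded measurable function $f$ of $\cZ\cap[-r,1]$, for some $r$. Let $f_k$ be its shift by time $k$. Let $\bar f_T$ be the average of the $f_k$ over the integers $k$ with $[k-r,k+1]\subset[0,T]$, or zero if there are none.

\begin{lem}\label{smooth}
Every local statistic $f$ is quasi-local, the function $\theta\mapsto\E_\theta f$ is $C^\infty$, and $a_j(f)=\alpha^{-j(1-H)}\partial_\rho^j\E_\theta f$.
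\end{lem}

\begin{proof}
Quasi-locality is Lemma \ref{coal}(c). Let $X^R$ start from zero at time $-R$, where $R$ is a large integer, and let $\varphi_R(\alpha,\mu)=\E f(X^R)$. Girsanov's theorem gives
\[\varphi_R(\alpha+\eps,\mu+\eps')=\E[f(X^R)\cE(w)],\qquad w=1_{[-R,1]}\cD\big((\eps'-\eps X^R)1_{[-R,\infty)}\big).\]
Indeed, $\|w\|_{L^2(\R)}\le C(|\eps|+|\eps'|)R\max_{-R\le k\le0}M_k$, so Novikov's condition holds for small $\eps,\eps'$. This bound also permits differentiation under the expectation, and shows that each derivative of $\varphi_R$ is bounded by a power of $R$.

By Lemma \ref{coal}(b), $|\varphi_{R+1}-\varphi_R|\le Ce^{-cR^\nu}$. The interpolation inequality $\|\varphi\|_{C^j}^2\le C\|\varphi\|_{C^0}\|\varphi\|_{C^{2j}}$ on rectangles now shows that $\varphi_R$ converges together with all its derivatives. Finally, $\partial_\mu^j\varphi_R=\E[f(X^R)\wick{N_R^j}]$ by the Cameron--Martin formula, and this tends to $a_j(f)$.
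\end{proof}

Together with Lemmas \ref{gauss} and \ref{mart}, this gives the following bound. If $\partial_\rho^j\E_\theta f=0$ for $0\le j<k$, then
\begin{equation}\label{avg}
\|\bar f_T\|_2\le CT^{-\min\{d,1/2\}}\qquad\text{for every }d<k(1-H).
\end{equation}
The constant depends on $f$ only through its window and its supremum norm.

For the rest of this section the reference parameter is $\theta=(1,\rho)$, unless stated otherwise. Let
\[\pi_\rho(s)=P(\cZ\cap[0,s]=\emptyset),\qquad\Phi_\rho(s)=\sqrt{-\log\pi_\rho(s)},\qquad s>0.\]
By \eqref{scale} and Lemma \ref{smooth}, $\pi$ is smooth in $(\rho,s)$.

\begin{lem}\label{busy}
We have $0<\pi_\rho(s)<1$, $\partial_\rho\pi_\rho(s)>0$ and $\pi_\rho(\infty)=0$. If $H>\frac12$, then
\begin{equation}\label{Phi}
|\partial_\rho\Phi_\rho(s)|\le C_Hs^{1-H}\quad(s\ge1),\qquad\lim_{s\to\infty}\Phi_\rho(s)/s^{1-H}=\infty.
\end{equation}
\end{lem}

\begin{proof}
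Both limits follow from Lemma \ref{coal}(a). Let $A_s=\{\cZ\cap[0,s]=\emptyset\}$. Choose $h\in C_c^\infty$ with $0\le h\le1$ and $h=1$ on $[-1,s]$. By \eqref{dual} we can write $dW=dW^\perp+\xi h\,dt$, where $\xi$ is a nondegenerate Gaussian variable independent of $W^\perp$. Given $W^\perp$, the event $A_s$ is increasing in $\xi$. It holds for large $\xi$, since $X\ge U$. It fails for very negative $\xi$, since $X_0$ stays bounded while the drift on $[0,s]$ tends to $-\infty$. So $A_s=\{\xi>x\}$ almost surely, with $x=x(W^\perp)$ finite. This gives $0<\pi_\rho(s)<1$. Also $\pi_{\rho+\eps}(s)-\pi_\rho(s)\ge P(x-\eps<\xi<x)$, so the derivative is positive by Fatou's lemma.

By \eqref{stat},
\[A_s=\Big\{\min_{0\le r\le s}e^rU_r>\inf_{r\le0}e^rU_r\Big\}.\]
Raising $\rho$ by $\eps>0$ adds $\eps$ to $U$. Fix $\phi\in C_c^\infty$ with $\phi\le1$ and $\phi=1$ on $[0,1]$. The event only grows if we add $\eps\phi(\cdot/s)$ instead. This adds the drift $\eps(\phi+s^{-1}\phi')(\cdot/s)$ to $W$. By \eqref{dual} and the Cameron--Martin formula, $\partial_\rho\pi_\rho(s)\le\E[N1_{A_s}]$ for a centered Gaussian $N$ with $\|N\|_2\le Cs^{1-H}$. Jensen's inequality for $e^{tN}$ gives $\E[N|A_s]\le\sqrt2\,\|N\|_2\Phi_\rho(s)$, which proves the first bound in \eqref{Phi}.
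\end{proof}

Suppose that $F_m^{(m)}$ is $\cY_m$-measurable and bounded in $L^4$, for $m=1,2,\dots$. Lemma \ref{coal}(c) gives
\begin{equation}\label{loc}
\|F_m-\E[F_m|\cG_r]\|_2\le Ce^{-c(mr)^\nu},\qquad r>0.
\end{equation}
In particular such a family is uniformly quasi-local.

For $H>\frac12$, the idle set reveals the noise on large scales. Let $f^*=1\{\cZ\cap[0,1]=\emptyset\}$, so that $a_1(f^*)>0$, and define the $\cY_T$-measurable variables
\[\widehat W^T_s=\frac1{a_1(f^*)T^H}\sum_{0\le k\le sT-1}(f^*_k-\E f^*),\qquad0\le s\le1.\]
The derivatives of the Gaussian density are linearly independent. We can therefore fix bounded Lipschitz functions $p_j$ with $\partial_x^i\E p_j(W_1+x)|_{x=0}=\delta_{ij}$ for $0\le i,j<q$. Define $F_{m,j}$ by $F_{m,j}^{(m)}=p_j(\widehat W_1^m)$.

\begin{lem}\label{macro}
Let $H>\frac12$. Every local statistic satisfies
\[\|\bar f_T-\E f-a_1(f)W_T/T\|_2=o(T^{H-1}).\]
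Moreover, $\|\widehat W_s^T-W_s^{(T)}\|_2\to0$ for $0\le s\le1$, and $a_i(F_{m,j})\to\delta_{ij}$ for $0\le i,j<q$.
\end{lem}

\begin{proof}
The variable $f-\E f-a_1(f)W_1$ has $a_0=a_1=0$. Apply Lemmas \ref{gauss}(a) and \ref{mart}(a) with $1-H<d<\min\{2-2H,\frac12\}$. This gives the first two claims. Hence $F_{m,j}\to p_j(W_1)$ in $L^2$, and the last claim follows from \eqref{loc} and the continuity of $a_i$.
\end{proof}

\subsection{Girsanov transforms that preserve the idle set}

\begin{lem}\label{couple}
Let $\theta_T\to\theta$ and $R=R_T\to\infty$. For each $T$, let $w,\widehat w$ be adapted processes on $(-\infty,T]$ such that $\int w^2\le C$ and $\int(\widehat w-w)^2\to0$ in probability. Let $\widehat W$ be obtained from $W$ by adding $\widehat w\,dt$ to $dB$. Suppose that, with probability tending to one, the solution with parameter $\theta_T$ and noise $\widehat W$, started from $X_{-R}$ at time $-R$, has the same zeros in $[0,T]$ as $X$. Then
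\[\E_{\theta_T}g-\E[g\,\cE(-w)]\to0\]
uniformly over measurable functions $g$ of $\cZ\cap[0,T]$ with $|g|\le1$.
\end{lem}

\begin{proof}
Stop $\widehat w$ when the integral of its square reaches $C+1$. This changes it only on an event of vanishing probability. The densities $\cE(-\widehat w)$ and $\cE(-w)$ are now bounded in $L^2$, and their difference tends to zero in $L^1$. Under $\cE(-\widehat w)P$, the process $\widehat W$ is a fractional Brownian motion, the exceptional events still have vanishing probability, and $X_{-R}$ has bounded mean. By Lemma \ref{coal}(b), the solution in the statement agrees on $[0,T]$ with the stationary solution driven by $\widehat W$, with probability tending to one.
\end{proof}

We now define the integrand $\beta$ of the score.

\medskip\noindent{\bf Case 1: $H>\frac12$.} Put $\beta=\cD X$. Since $\|X_t-X_{t-r}\|_2\le C(1\wedge r^\gamma)$, this process is stationary, centered and square integrable. For $t>-R$,
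\begin{equation}\label{tail1}
\|\cD(X1_{[-R,\infty)})(t)-\beta_t\|_2\le C(t+R)^{-\kappa}.
\end{equation}
The mean ergodic theorem and approximation by step functions give
\begin{equation}\label{erg}
\Big\|\int_0^1\beta_{Ts}\,e(s)\,ds\Big\|_2\to0\qquad\text{for every }e\in L^2[0,1].
\end{equation}

\medskip\noindent{\bf Case 2: $H<\frac12$.} Here $\cD X$ diverges, because $\E X_0>0$. We cancel the mean by moving $X$ inside its busy periods. Fix a nonzero function $0\le\varphi\in C_c^\infty(\frac12,1)$ and put
\[\psi_t=\varphi(t-k)\exp\Big(-\int_k^tX_r^{-2/\gamma}dr\Big),\qquad k\le t\le k+1,\quad k\in\mathbb Z.\]
The integral diverges at the first zero of $X$ after time $k$. If $t\ge k+\frac12$ and $X_t=x>0$, then $X\le2x$ on the interval of length $\frac12(x/M_k)^{1/\gamma}$ ending at $t$. The exponential is therefore at most $\exp(-c(M_kx)^{-1/\gamma})$. It follows that $\psi$ is bounded and locally Lipschitz, and that
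\begin{equation}\label{psi}
0\le\psi\le CM_kX,\qquad|\psi'|\le CM_k^{2/\gamma}\qquad\text{on }[k,k+1].
\end{equation}
Since $\pi_\rho(1)>0$, we can normalize $\varphi$ so that $\E\int_0^1\psi=1$. Set
\[\chi=\psi'+\psi-1,\qquad\bar x=\E X_0-(1-H)\rho,\qquad z=X-\E X_0-\bar x\chi.\]

Let $y$ be either $\chi$ or $z$. The variable $\int_0^1y$ is centered, and it is quasi-local by Lemma \ref{coal}(c). Since $1-H>\frac12$, Lemmas \ref{gauss}(a) and \ref{mart}(b) apply to it. Replacing a function $\phi$ by its averages over unit intervals, we obtain
\[\Big\|\int\phi(t)y_t\,dt\Big\|_2\le C\big(\|\phi\|_{L^2(\R)}+\|\phi\|_{\mathrm{var}}\big)\]
for compactly supported $\phi$ of total variation $\|\phi\|_{\mathrm{var}}$. We apply this to the part $r>1$ of the kernel $r^{-1/2-H}$ of $\cD$; the part $r\le1$ is integrable. It follows that $\beta_t=\lim_{R\to\infty}\cD(z1_{[-R,\infty)})(t)$ exists in $L^2$, that $\sup_t\|\beta_t\|_2<\infty$, and that
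\begin{equation}\label{tail2}
\|\cD(z1_{[-R,\infty)})(t)-\beta_t\|_2\le C(1+t+R)^{-H},\qquad\sup_{m\ge1,\,s\in\R}\|\cD(h(\cdot/m)\chi)(s)\|_2<\infty,
\end{equation}
for $t\ge-R$ and $h\in C_c^\infty$.

\medskip
In both cases $\beta$ is adapted, and it is stationary and ergodic under integer shifts. Put
\[I_*=\E\int_0^1\beta_t^2\,dt,\qquad S_T=-T^{-1/2}\int_0^T\beta\,dB.\]
Let $\tau$ be the minimum of $T$ and the first time $t$ at which $\int_0^t\beta^2=(I_*+1)T$. Define
\[\bar S_T=-T^{-1/2}\int_0^\tau\beta\,dB,\qquad V_T=T^{-1}\int_0^\tau\beta^2dt,\qquad Q_{T,u}=\exp\big(u\bar S_T-\tfrac12u^2V_T\big).\]
Each exponential moment of $\bar S_T$ is bounded in $T$. By the ergodic theorem, $P(\tau=T)\to1$, $V_T\to I_*$ in probability, and $\|\bar S_T-S_T\|_2\to0$.

\begin{prop}\label{approx}
Let $\theta_T=(1+u_TT^{-1/2},\rho+v_TT^{H-1})$, where $(u_T,v_T)\to(u,v)$, and $v_T=0$ if $H<\frac12$. Then
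\[\E_{\theta_T}g-\E\Big[g\,Q_{T,u}\exp\Big(vN_0^{(T)}-\frac{v^2}{2\lambda_H}\Big)\Big]\to0\]
uniformly over measurable functions $g$ of $\cZ\cap[0,T]$ with $|g|\le1$.
\end{prop}

\begin{proof}
Let $\eps=u_TT^{-1/2}$ and $R=\lceil\sqrt T\rceil$, and let $\mu_T$ be the value of $\mu$ at $\theta_T$.

{\bf Case 1: $H>\frac12$.} We have $\mu_T-\rho=(v+o(1))T^{H-1}$. The process $X$ itself solves the equation with parameter $\theta_T$ on $[-R,T]$ once the drift $\eps X-(\mu_T-\rho)$ is added to $W$. Accordingly, take
\begin{align*}
\widehat w&=\eps\,\cD(X1_{[-R,\infty)})-(\mu_T-\rho)T^{-\kappa}e_{R/T}(\cdot/T),\\
w&=uT^{-1/2}\beta1_{[0,\tau]}-vT^{-1/2}e_0(\cdot/T).
\end{align*}
Lemma \ref{couple} applies, by \eqref{tail1} and because $e_r\to e_0$ in $L^2(\R)$. The cross term in $\int w^2$ tends to zero by \eqref{erg}. Since the densities are bounded in $L^2$, the claim follows.

{\bf Case 2: $H<\frac12$.} Put $\widehat X=X-\eps\bar x\psi$. By \eqref{psi} and the tails of $M_k$, we have $|\widehat X-X|\le X/2$ on $[-R,T]$ with probability tending to one. On this event $\widehat X$ is nonnegative and has the same zeros as $X$. Also $\widehat X_{-R}=X_{-R}$. So $(\widehat X,L)$ solves the equation with parameter $\theta_T$ once we add to $W$ the drift
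\[b=(1+\eps)\widehat X-X-\eps\bar x\psi'-(\mu_T-\rho)=\eps z+O(\eps^2).\]
Here we used $\mu_T-\rho=(1-H)\rho\eps+O(\eps^2)$, and the bound on the remainder is deterministic. Take $\widehat w=\cD(b1_{[-R,\infty)})$ and $w=uT^{-1/2}\beta1_{[0,\tau]}$. The remainder contributes to $\widehat w$ a term of squared $L^2$ norm $O(\eps^4T^{2-2H})=o(1)$. By \eqref{tail2}, Lemma \ref{couple} applies.
\end{proof}

\subsection{The score of the idle set}

Put $\Delta_T=\E[S_T|\cY_T]$ and $I_T=\E\Delta_T^2$. By self-similarity, the noises in two blocks of length $m$ at distance $\delta m$ do not become independent as $m\to\infty$. The next lemma is the reason why the scores of these blocks nevertheless behave like martingale differences.

\begin{lem}\label{weak}
Define $F_m$ by $F_m^{(m)}=\E[\bar S_m|\cY_m]$. Then $F_m\to0$ weakly in $L^2$.
\end{lem}

\begin{proof}
The $F_m$ are centered and bounded in $L^4$.

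{\bf Case 1: $H>\frac12$.} For deterministic $e\in L^2(\R)$, It\^o's formula and \eqref{erg} give
\[\E[S_m\,\cE(e)^{(m)}]=-\E\Big[\cE(e)^{(m)}\int_0^1\beta_{ms}e(s)\,ds\Big]\to0.\]
The variables $\cE(e)$ are total in $L^2$, so $\E[S_mG^{(m)}]\to0$ for every $G\in L^2$. Let $\Psi$ be a bounded Lipschitz function of finitely many values of a path on $[0,1]$. Using Lemma \ref{macro} twice,
\[\E[F_m\Psi(W)]=\E[F_m^{(m)}\Psi(\widehat W^m)]+o(1)=\E[\bar S_m\Psi(\widehat W^m)]+o(1)=\E[S_m\Psi(W^{(m)})]+o(1),\]
which tends to zero. Thus each weak limit point of $(F_m)$ is orthogonal to $L^2(\cG_0)$. By \eqref{loc} it is also measurable for $\bigcap_{r>0}\cG_r=\cG_0$, so it is zero.

{\bf Case 2: $H<\frac12$.} We show that the idle set cannot detect a large-scale shift of the noise. Let $h\in C_c^\infty$ and $h_m=m^{H-1}h(\cdot/m)$. By \eqref{psi}, with probability tending to one, $X+h_m\psi$ is nonnegative and has the same zeros as $X$. It then solves the equation with parameter $\theta$ and additional drift
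\[b=(h_m\psi)'+h_m\psi=h_m+h_m\chi+h_m'\psi.\]
By \eqref{tail2}, $\|\cD(h_m\chi)(t)\|_2\le Cm^{H-1}$, and directly $|\cD(h_m'\psi)|\le Cm^{-3/2}$. Both vanish before time $-Cm$. Hence $\E\int_{-\infty}^m(\cD b-\cD h_m)^2=O(m^{2H-1})\to0$.

Apply Lemma \ref{couple} with $\theta_m=\theta$, $R=Cm$, $\widehat w=\cD b$ and $w=\cD h_m=m^{-1/2}(\cD h)(\cdot/m)$. After truncating $F_m$, we get $\E[F_m\cE(-\cD h)]=\E F_m+o(1)=o(1)$. These exponentials are total in $L^2$.
\end{proof}

\begin{prop}\label{score}
The limit $I=\lim_{T\to\infty}I_T\in[0,I_*]$ exists. The pair $(\Delta_T,S_T)$ converges in law to a centered Gaussian pair $(\Delta,S)$ with $\E\Delta^2=\E\Delta S=I$ and $\E S^2=I_*$.
\end{prop}

\begin{proof}
Call a family of $\cY_T$-measurable variables $G_T$ \emph{admissible} if $(G_T,S_T)$ converges in law, together with its second moments, to a centered Gaussian pair. The zero family is admissible by the martingale central limit theorem. Let $J$ be the supremum of $\lim_T(2\E G_TS_T-\E G_T^2)$ over admissible families. Since
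\begin{equation}\label{var}
I_T-(2\E G_TS_T-\E G_T^2)=\E(\Delta_T-G_T)^2,
\end{equation}
we have $\liminf I_T\ge J$. It suffices to prove $\limsup I_T\le J$. Indeed, \eqref{var} then shows that $\Delta_T$ is asymptotically as close as we wish in $L^2$ to an admissible family, and all the claims follow. As $I_T\le I_{\lceil T\rceil}+o(1)$, we may restrict to integer times $m$.

Take $F_m$ from Lemma \ref{weak}. By \eqref{loc} and weak continuity, $a_i(F_m)\to0$ for each $i$. If $H>\frac12$, the last claim of Lemma \ref{macro} provides numbers $c_{m,j}\to0$ such that
\[\widetilde F_m=F_m-\sum_{j<q}c_{m,j}F_{m,j}\qquad\text{satisfies}\qquad a_i(\widetilde F_m)=0\quad(0\le i<q)\]
for large $m$. If $H<\frac12$, this holds with $\widetilde F_m=F_m$. In both cases $\widetilde F_m$ satisfies \eqref{loc} and tends weakly to zero. Also $\widetilde F_m^{(m)}$ is $\cY_m$-measurable, and $\|\widetilde F_m^{(m)}-\Delta_m\|_2\to0$.

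Fix $\delta\in(0,1)$ and let $\ell=m+\lceil\delta m\rceil$. Apply Lemma \ref{mart} to $\zeta_0=\widetilde F_m^{(m)}$. By scaling,
\[\eps_j\le\|\E[\widetilde F_m|\cF_{-j\delta}]\|_2.\]
By Lemma \ref{gauss}(a), the right side is at most $C_\delta j^{-d}$ for some $d>\frac12$, uniformly in $m$. By \eqref{loc} and Lemma \ref{gauss}(b), it tends to zero as $m\to\infty$ for each $j$. Therefore $\Sigma\to0$, and so $\|D_0-\Delta_m\|_2\to0$.

For fixed $m$, put $G_T=(\ell/T)^{1/2}\sum\zeta_i$, summed over those $i\ge0$ with $i\ell+m\le T$. Up to $o(1)$ in $L^2$, the pair $(G_T,S_T)$ is a normalized sum of the shifts of $(D_0,\Xi)$, where $\Xi=-\ell^{-1/2}\int_{m-\ell}^m\beta\,dB$. These are stationary ergodic martingale differences, so $(G_T)$ is admissible. Since $\|\Xi-S_m\|_2\le C\sqrt\delta$ for large $m$,
\[J\ge2\E D_0\Xi-\E D_0^2\ge I_m-C\sqrt\delta-o(1).\]
Let $m\to\infty$ and then $\delta\to0$.
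\end{proof}

\subsection{Expansion of the likelihood}

\begin{thm}[LAN for the idle set]\label{LAN}
Let $H\in(0,\frac12)\cup(\frac12,1)$, let $\theta=(\alpha,\rho)\in(0,\infty)\times\R$, and let $I=I(H,\rho)$ be the constant of Proposition \ref{score}. Put
\[\theta_T=\big(\alpha+u_T\sqrt{\alpha/T},\ \rho+v_T(\alpha T)^{H-1}\big),\]
where $u_T,v_T$ are bounded, and $v_T=0$ if $H<\frac12$. Then, under $P_\theta^T$,
\begin{equation}\label{lan}
\log\frac{dP^T_{\theta_T}}{dP^T_\theta}=u_T\Delta_T-\frac{u_T^2I}2+v_T\Lambda_T-\frac{v_T^2}{2\lambda_H}+o_P(1).
\end{equation}
Here the density is that of the absolutely continuous part, and $\Delta_T,\Lambda_T$ are functions of the data and $\theta$. We have $\Delta_T\Rightarrow N(0,I)$. If $H>\frac12$, then $(\Delta_T,\Lambda_T)\Rightarrow N(0,\operatorname{diag}(I,\lambda_H^{-1}))$.
\end{thm}

\begin{proof}
By \eqref{scale} we may take $\alpha=1$, and by passing to subsequences we may assume $(u_T,v_T)\to(u,v)$. Using a regular conditional distribution, define
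\[p_{T,u}=\E[Q_{T,u}|\cY_T],\qquad\xi_{T,u}=\partial_u\log p_{T,u}.\]
Write $\E^u$ for expectation under $Q_{T,u}P$. Then $\xi_{T,u}=\E^u[\bar S_T-uV_T|\cY_T]$, so $\E^u\xi_{T,u}^4$ is bounded for bounded $u$.

{\bf Step 1.} We show that, for every $u$,
\begin{equation}\label{info}
\limsup_{T\to\infty}\E^u\xi_{T,u}^2\le I.
\end{equation}
Let $\phi_K$ denote truncation at $\pm K$, and regard $g=\phi_K(\xi_{T,u})$ as a function of the data. Put $a=1+uT^{-1/2}$, $T'=aT$ and $g'(\cZ)=g(\cZ/a)$. Then $g'$ is $\cY_{T'}$-measurable. By \eqref{scale}, for every $h\in\R$,
\[\E_{(1+(u+h)/\sqrt T,\,\rho)}\,g=\E_{(1+h/\sqrt{aT'},\,\rho)}\,g'.\]
Applying Proposition \ref{approx} to both sides gives $\E[gQ_{T,u+h}]-\E[g'Q_{T',h}]\to0$. Both terms have uniformly bounded second derivatives in $h\in[-1,1]$. Hence the difference of their derivatives at zero also vanishes:
\[\E^u[g\,\xi_{T,u}]-\E[g'\bar S_{T'}]\to0.\]
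The same identity for $g^2$, with $h=0$, gives $\E^ug^2-\E(g')^2\to0$. Using the fourth moment bound and \eqref{var},
\[\E^u\xi_{T,u}^2-CK^{-2}\le\E^u[2g\,\xi_{T,u}-g^2]=\E[2g'S_{T'}-(g')^2]+o(1)\le I_{T'}+o(1).\]
Letting $K\to\infty$ proves \eqref{info}.

{\bf Step 2.} By Proposition \ref{score} and exponential tilting, the law of $(\Delta_T-uI,\bar S_T-uV_T)$ under $Q_{T,u}P$ converges to that of $(\Delta,S)$. Since $\E[S|\Delta]=\Delta$, we get $\E^u[\xi_{T,u}\phi_K(\Delta_T-uI)]\to\E[\Delta\phi_K(\Delta)]$. With \eqref{info}, this yields
\[\limsup_{T\to\infty}\E^u\big(\xi_{T,u}-\phi_K(\Delta_T-uI)\big)^2\le\E\big(\Delta-\phi_K(\Delta)\big)^2.\]
Letting $K\to\infty$, we find that for every $u$ and $M$,
\begin{equation}\label{close}
\E\big[p_{T,u}(\xi_{T,u}-\Delta_T+uI)^2;\ |\Delta_T|\le M\big]\to0.
\end{equation}
The left side is bounded for bounded $u$. Now let $r_u=p_{T,u}^{1/2}\exp(-\frac12u\Delta_T+\frac14u^2I)$. Then $r_0=1$ and $\partial_ur_u=\frac12(\xi_{T,u}-\Delta_T+uI)r_u$. On $\{|\Delta_T|\le M\}$ we have $r_u^2\le Cp_{T,u}$ for bounded $u$. Integrating \eqref{close} in $u$ shows that $r_u\to1$ in probability, that is,
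\[\log p_{T,u}=u\Delta_T-\tfrac12u^2I+o_P(1).\]
By Proposition \ref{approx}, this proves \eqref{lan} when $v=0$.

{\bf Step 3.} Let $H>\frac12$ and put $\Lambda_T=\E[N_0^{(T)}|\cY_T]$. Since $N_0\in\cH_0$, Lemma \ref{macro} gives $\|\Lambda_T-N_0^{(T)}\|_2\to0$. On each event $\{|\Lambda_T|\le M\}$, uniform integrability therefore gives
\[\E\big[Q_{T,u}e^{vN_0^{(T)}}\big|\cY_T\big]-p_{T,u}e^{v\Lambda_T}\to0\quad\text{in }L^1.\]
Proposition \ref{approx} now yields \eqref{lan}. It also shows that the likelihood ratios are $L^1$-close to variables that are bounded in $L^2$ and have mean tending to one. So every limit point $(\Delta,\Lambda)$ of $(\Delta_T,\Lambda_T)$ satisfies $\E e^{u\Delta+v\Lambda}=\exp(\frac12u^2I+\frac12v^2/\lambda_H)$ for all $u,v$. This identifies the joint limit.
\end{proof}

\begin{rem}\label{full}
For $H>\frac12$, the transform in Proposition \ref{approx} preserves $X$ and the increments of $L$. The proposition therefore holds, with the same proof, for functions $g$ of the whole path on $[0,T]$. Taking $u=0$, we see that the whole path has the same local likelihood for $\rho$ as the idle set, even when $\alpha$ and $\sigma$ are known.
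\end{rem}

\section{Efficient estimation}\label{estsec}

It remains to show that $I>0$ and to attain the resulting bound. In this section the parameter set is $\Theta=(0,\infty)\times\R$ if $H>\frac12$, and $\Theta=(0,\infty)\times\{\rho\}$ with $\rho$ known if $H<\frac12$.

\begin{lem}\label{ident}
\begin{itemize}
\item[(a)] The function $s\mapsto\pi_\rho(\alpha s)$ determines $(\alpha,\rho)\in\Theta$.
\item[(b)] At every $\theta$, the $q+1$ functionals $f\mapsto\partial_\alpha\E_\theta f$ and $f\mapsto\partial_\rho^j\E_\theta f$, $0\le j<q$, are linearly independent on the space of local statistics.
\end{itemize}
\end{lem}

\begin{proof}
For $H<\frac12$, both claims hold because $\pi_\rho$ is positive and tends to zero. (For (b), use a constant and the indicator that an interval of suitable length contains no zero.) Let $H>\frac12$.

(a) Suppose $\pi_\rho(\alpha\,\cdot)=\pi_{\rho'}(\alpha'\cdot)$ with $c=\alpha'/\alpha>1$. By \eqref{Phi},
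\[\Phi_{\rho'}(cs)=\Phi_\rho(s)\le\Phi_{\rho'}(s)+Cs^{1-H},\qquad s\ge1.\]
Iteration gives $\Phi_{\rho'}(c^k)=O(c^{k(1-H)})$, contrary to the limit in \eqref{Phi}. Hence $\alpha=\alpha'$, and then $\rho=\rho'$ because $\partial_\rho\pi>0$.

(b) By \eqref{scale} we may take $\alpha=1$. Let $f^{m,j}$ be the statistic $p_j(\widehat W_1^m)$, shifted to the window $[1-m,1]$, with the constants in its definition frozen at $\theta$. A unit drift in $W$ is a drift $m^{1-H}$ in $W^{(m)}$. So Lemmas \ref{smooth} and \ref{macro} give
\begin{equation}\label{growth}
\partial_\rho^i\E_\theta f^{m,j}=m^{i(1-H)}(\delta_{ij}+o(1)),\qquad0\le i,j<q.
\end{equation}
In particular the $q$ derivatives in $\rho$ are linearly independent. Suppose that
\[\partial_\alpha\E_\theta f=\sum_{j<q}c_j\,\partial_\rho^j\E_\theta f\qquad\text{for all local statistics }f.\]
Taking $f=1$ gives $c_0=0$.

Couple different parameters through the same noise. The statistic $f^*$ is monotone in $\alpha$ and in $\mu$ separately, and its mean is smooth. It is therefore locally Lipschitz in $\theta$ as an element of $L^1$. Consequently $|\partial_\alpha\E_\theta f^{m,j}|\le Cm^{1-H}$. Comparing this with \eqref{growth}, for the largest $j$ with $c_j\ne0$, shows that $c_j=0$ for all $j\ge2$.

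Now apply the relation to the indicator that an interval of length $s$ contains no zero. It becomes $s\,\partial_s\pi_\rho(s)=c_1\partial_\rho\pi_\rho(s)$. By \eqref{Phi}, $s\,\partial_s\Phi_\rho(s)\le Cs^{1-H}$, so $\Phi_\rho(s)=O(s^{1-H})$. This again contradicts \eqref{Phi}.
\end{proof}

By Lemmas \ref{ident}(b) and \ref{smooth}, near each parameter value there is a family $g^\theta$ of linear combinations of $q+1$ fixed local statistics, with coefficients smooth in $\theta$, such that
\begin{equation}\label{orth}
\partial_{\rho'}^j\E_{\theta'}g^\theta\big|_{\theta'=\theta}=0\quad(0\le j<q),\qquad\partial_{\alpha'}\E_{\theta'}g^\theta\big|_{\theta'=\theta}=1.
\end{equation}
By \eqref{avg}, $\E_\theta(\bar g_T^\theta)^2\le C/T$, locally uniformly in $\theta$. Differentiating $\E_\theta g^\theta=0$ gives $\E_\theta[\partial_\alpha g^\theta]=-1$. Hence, by the ergodic theorem,
\begin{equation}\label{slope}
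\partial_{\alpha'}\bar g_T^{\theta'}\to-1\quad\text{in }P_\theta\text{-probability},
\end{equation}
uniformly for $\theta'$ in any neighborhoods shrinking to $\theta$.

\begin{prop}\label{prel}
There are $\cY_T$-measurable estimators such that, at every $\theta\in\Theta$,
\[\widetilde\alpha_T-\alpha=O_P(T^{-1/2}),\qquad\widetilde\rho_T-\rho=O_P(T^{H-1}).\]
\end{prop}

\begin{proof}
We first find a consistent estimator. Enumerate the positive rationals as $(s_i)$, let $f^i=1\{\cZ\cap[1-s_i,1]=\emptyset\}$, and put
\[d_T(\theta')=\sum_i2^{-i}|\bar f_T^i-\E_{\theta'}f^i|.\]
By \eqref{avg}, $\E_\theta d_T(\theta)\to0$ uniformly on compact sets. Choose $\eps_T\to0$ so slowly that $\E_\theta d_T(\theta)=o(\eps_T)$ for all $\theta$. In a fixed exhaustion of $\Theta$ by compact sets, take the first set on which $\min d_T\le\eps_T$, and choose a minimizer there. With probability tending to one, it lies in a fixed compact set. It is consistent by Lemma \ref{ident}(a) and continuity. Here and below, an estimator gets a fixed default value when its definition does not apply.

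It now suffices to construct estimators that work in a neighborhood of any given parameter. Indeed, take a locally finite open cover of $\Theta$ by sets whose closures lie in such neighborhoods, and use the first set that contains the consistent estimator. With probability tending to one, this selects one of finitely many constructions that are valid at the true parameter.

If $H<\frac12$, choose $f$ with $\partial_\alpha\E_\theta f\ne0$, solve $\E_\theta f=\bar f_T$ locally for $\alpha$, and use \eqref{avg}. Put $\widetilde\rho_T=\rho$.

Let $H>\frac12$. By Lemma \ref{ident}(b), there are two local statistics whose means form local coordinates on $\Theta$. Matching these means to the averages gives an estimator $(\check\alpha_T,\widetilde\rho_T)$. Its error is $O_P(T^{H-1})$ by the first claim of Lemma \ref{macro}, whose proof is valid for every $\alpha$. We claim that, at the true $\alpha$,
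\begin{equation}\label{plug}
\bar g_T^{(\alpha,\widetilde\rho_T)}=O_P(T^{-1/2}).
\end{equation}
Put $h^i=\partial_\rho^ig^\theta$. Taylor's formula gives
\[\bar g_T^{(\alpha,\widetilde\rho_T)}=\sum_{i<q}\frac{(\widetilde\rho_T-\rho)^i}{i!}\,\bar h_T^i+O_P(T^{-q(1-H)}).\]
By \eqref{orth}, the smooth function $(r,r')\mapsto\E_{(\alpha,r')}g^{(\alpha,r)}$ is $O(|r-r'|^q)$. So its partial derivatives of total order less than $q$ vanish on the diagonal. Thus \eqref{avg} applies to $h^i$ with $k=q-i$. The term $i=0$ is $O_P(T^{-1/2})$, and every other term is $O_P(T^{-q(1-H)+\eps})$ for all $\eps>0$. Since $q(1-H)>\frac12$, this proves \eqref{plug}.

Let $\widetilde\alpha_T$ be the zero of $a\mapsto\bar g_T^{(a,\widetilde\rho_T)}$ within distance $T^{H-1}\log T$ of $\check\alpha_T$. By \eqref{slope} and \eqref{plug}, it exists and is unique with probability tending to one, and its error is $O_P(T^{-1/2})$.
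\end{proof}

\begin{thm}[Efficient estimation from the idle set]\label{main}
Let $X$ be the stationary solution of \eqref{model}, with $H\in(0,\frac12)\cup(\frac12,1)$ known, and with $\rho$ known if $H<\frac12$. Then $0<I(H,\rho)<\infty$ for every $\rho$. There are estimators, depending only on $\cZ\cap[0,T]$ and the known quantities, such that at every $\theta\in\Theta$:
\begin{itemize}
\item[(i)] $\sqrt T(\widehat\alpha_T-\alpha)\Rightarrow N(0,\alpha/I(H,\rho))$;
\item[(ii)] if $H>\frac12$, then $(\alpha T)^{1-H}(\widehat\rho_T-\rho)\Rightarrow N(0,\lambda_H)$ jointly with (i), and the two limits are independent;
\item[(iii)] the estimators are regular and asymptotically efficient: the limit law of any regular estimator based on $\cZ\cap[0,T]$ is a convolution of the above Gaussian law with another law. For $\alpha$, this includes competitors that know $\rho$.
\end{itemize}
\end{thm}

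\begin{proof}
We know that $I\le I_*<\infty$. Let $\theta=(1,\rho)$ and $\theta_T=(1+uT^{-1/2},\rho)$. For large $T$, the second moments of $\sqrt T\bar g_T^\theta$ under $P_\theta^T$ and of $\sqrt T\bar g_T^{\theta_T}$ under $P^T_{\theta_T}$ are bounded by a constant that does not depend on $u$. By \eqref{slope}, the difference of these two statistics tends to $u$ under $P_\theta^T$. If $I=0$, then \eqref{lan} shows that the total variation distance between $P_\theta^T$ and $P^T_{\theta_T}$ tends to zero. For large $u$ this contradicts Chebyshev's inequality. Hence $I>0$.

We now apply Le Cam's one-step method. Round $\widetilde\alpha_T$ to the lattice $T^{-1/2}\mathbb Z$ and, if $H>\frac12$, round $\widetilde\rho_T$ to $T^{H-1}\mathbb Z$. With probability as close to one as we wish, the rounded point is one of a bounded number of deterministic points with bounded local coordinates $(u_T,v_T)$. So \eqref{lan} holds at this random point and at its lattice neighbors.

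Fit a parabola to the log-likelihood at the rounded point and its two neighbors in the $\alpha$ direction, and let $\widehat\alpha_T$ be its vertex. This uses only likelihood ratios between lattice points. If $H>\frac12$, define $\widehat\rho_T$ in the same way. The quadratic in \eqref{lan} has no cross term, so
\[\sqrt{T/\alpha}\,(\widehat\alpha_T-\alpha)=\Delta_T/I+o_P(1),\qquad(\alpha T)^{1-H}(\widehat\rho_T-\rho)=\lambda_H\Lambda_T+o_P(1).\]
This gives (i) and (ii), and regularity follows from Le Cam's third lemma. The rest of (iii) is H\'ajek's convolution theorem for LAN families with nonsingular information \cite{LY}, applied on $\Theta$ and on the submodel with $\rho$ fixed.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{mart}]
Let $\Pi_i=\E[\,\cdot\,|\cA_i]-\E[\,\cdot\,|\cA_{i-1}]$ and $b_j=\|\Pi_0\zeta_j\|_2$. Then $\sum_{j\ge n}b_j^2\le\eps_n^2$, so the Cauchy--Schwarz inequality gives
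\[\sum_{2^k\le j<2^{k+1}}b_j\le2^{k/2}\eps_{2^k}.\]
For fixed $j$, the variables $\Pi_{i-j}\zeta_i$ are orthogonal and have norm $b_j$.

For (a), write $\zeta_i=\sum_{0\le j<n}\Pi_{i-j}\zeta_i+\E[\zeta_i|\cA_{i-n}]$. This gives
\[\Big\|\sum_{i=1}^n\zeta_i\Big\|_2\le\sqrt n\sum_{j<n}b_j+n\eps_n\le C'n^{1-d}.\]

For (b), we have $\sum_{j\ge1}b_j\le\Sigma$ and $\zeta_i=\sum_{j\ge0}\Pi_{i-j}\zeta_i$, which gives the first inequality. Put $D_i=\sum_{j\ge0}\Pi_i\zeta_{i+j}$. Then $\|D_0-\zeta_0\|_2\le\Sigma+\eps_1\le2\Sigma$. After cancelling common terms,
\[\Big\|\sum_{i=1}^n(\zeta_i-D_i)\Big\|_2\le\sum_jb_j\sqrt{2(j\wedge n)}=o(\sqrt n).\qedhere\]
\end{proof}

The last lemma is a weak form of known persistence estimates. Sharper results for non-summable correlations are in \cite{DM}, and the device of splitting off white noise is used in \cite{FF}. We give a direct proof.

\begin{lem}\label{pers}
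Let $\nu=\min\{1,2-2H\}$. Uniformly for $\theta$ in compact sets,
\[P(U_k\ge-1,\ 1\le k\le n)\le Ce^{-cn^\nu}.\]
If $H>\frac12$, this holds for every $c>0$, with $C$ depending on $c$.
\end{lem}

\begin{proof}
The process $U$ has mean $\mu/\alpha$ and spectral density proportional to $|\lambda|^{1-2H}/(\alpha^2+\lambda^2)$ \cite{CKM}. Periodizing, we see that the spectral density of the sequence $(U_k)$ is bounded away from zero, and that $\operatorname{Var}(\sum_{k\le n}U_k)\le Cn^{2-\nu}$. In law we may therefore write $U_k=U_k'+\eps\xi_k$, where $\eps>0$ and the $\xi_k$ are independent standard Gaussian variables, independent of $U'$.

Given $K>0$, there is $\delta>0$ such that
\[\E\big[e^{-\delta(y+\eps\xi_1-2K)};\ y+\eps\xi_1\ge-1\big]\le1\qquad\text{for all }y\in\R.\]
Indeed, the left side is at most $e^{-\delta+\delta^2\eps^2/2}$ for $y\ge2K+1$, and at most $e^{\delta(2K+1)}P(\eps\xi_1\ge-2K-2)$ otherwise. Conditioning on $U'$, we obtain
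\[P\Big(\min_{k\le n}U_k\ge-1,\ \sum_{k\le n}U_k\le Kn\Big)\le e^{-\delta Kn}.\]
On the other hand, $P(\sum_{k\le n}U_k>Kn)\le e^{-c_0K^2n^\nu}$ for large $K$, with $c_0$ independent of $K$. This proves the bound. If $H>\frac12$, then $\nu<1$, and the last claim follows because $K$ is arbitrary.
\end{proof}

\end{document}
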